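# ADVANTAGE UPDATING IN CONTINUOUS TIME: AN OBSTRUCTION AT KINKS OF THE VALUE FUNCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Advantage updating was proposed for reinforcement learning in continuous time with general function approximators. It is shown that this combination can fail however large the approximator is. The systems considered are deterministic, with one input acting along a fixed direction and a quadratic action cost. The optimal value function is Lipschitz and semiconvex, with a kink across the input direction. States are drawn from a fixed smooth density, and advantages are stored exactly. For polynomials, Fourier series, Gaussian radial basis networks and one-hidden-layer error-function networks, every equilibrium satisfying a given slope bound stays a fixed distance from the optimal value function, independent of the number of weights. For a scalar plant with Gaussian or uniform periodic sampling, the slope bound is unnecessary and the policy is also wrong. One-hidden-layer rectifier networks with a direct linear connection have no good equilibrium even on the original linear quadratic benchmark.

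Two positive results are also proved. On the periodic scalar plant with $N$ Fourier frequencies, the obstruction persists for time steps below order $N^{-2}$, but all equilibria approach optimality for small time steps much larger than $N^{-1}$. With an interpolated grid updated at its nodes, the averaged values and a policy derived from them are near-optimal for every deterministic Lipschitz system on a torus with finitely many actions. The number of updates is independent of the time step, which may be zero or any value up to the grid spacing.

## 1. INTRODUCTION

Baird (1993) argued that advantage updating remains usable as the time step goes to zero, and that it can be combined with ordinary function approximators. His experiment used a quadratic approximator for a quadratic value function. This report examines what happens when the value function has to be approximated, and in particular when it has a kink.

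Section 2 reviews continuous-time learning and earlier work. Section 3 derives the equilibrium condition and identifies a property shared by several approximators. Section 4 defines the control problems. Section 5 proves the main results, which exclude equilibria near the optimal value function. Section 6 shows how a positive time step removes the obstruction. Section 7 gives a finite learning system that works with no time step at all. Section 8 discusses consequences and limitations.

## 2. LEARNING IN CONTINUOUS TIME

A system has dynamics $\dot x=f(x,u)$, reinforcement rate $r(x,u)$ and discount factor $\gamma<1$. Put $\rho=-\ln\gamma$. The optimal value $V^*(x)$ is the supremum of $\int_0^\infty e^{-\rho t}r\,dt$ over controls, starting from $x$. Define

$$\delta_u[V]=r+\dot V-\rho V,\qquad H[V]=\max_u\delta_u[V], \tag{1}$$

where $\dot V$ is the rate of change of $V$ while action $u$ is performed. The function $V^*$ is the viscosity solution of $H[V]=0$. In particular, a Lipschitz $V^*$ satisfies this equation almost everywhere (Bardi and Capuzzo-Dolcetta, 1997). It often has *kinks*, at which two different optimal trajectories begin.

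Advantage updating was extended by Doya (2000), combined with deep networks by Tallec, Blier and Ollivier (2019), and developed for diffusions by Jia and Zhou (2023). Mou (2026) uses ellipticity of the noise to obtain guarantees with general function approximation. Yao, Zhang, Yang and Zhu (2026) give guarantees for another off-policy algorithm. Deterministic systems have no ellipticity. For them, Munos (2000) obtained convergent algorithms from monotone discretizations.

Several failures of temporal difference learning are known. It can diverge (Baird, 1995; Tsitsiklis and Van Roy, 1997), lack fixed points (de Farias and Van Roy, 2000), or have a poor fixed point (Kolter, 2011). Those examples are built around particular small approximators. Munos, Baird and Moore (1999) showed that gradient descent on the squared residual can find a wrong almost-everywhere solution. That difficulty is a surplus of solutions. The one found here is the absence of the right solution, at every approximator size.

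The closest mathematical result is that of Tadmor (1989). He showed that the unfiltered Fourier method for Burgers' equation conserves energy, and so cannot converge to a solution with shocks. The Fourier case below is a stationary, discounted version of his argument. The new observations are that a related identity holds for networks with trained hidden units, and that it survives drift, nonuniform sampling and higher state dimension.

## 3. EQUILIBRIA OF ADVANTAGE UPDATING

Write $A_{\max}(x)=\max_uA(x,u)$. Baird's learning updates are

$$A(x,u)\leftarrow A(x,u)+\alpha\big(A_{\max}(x)+\delta_u[V](x)-A(x,u)\big), \tag{2}$$

$$V(x)\leftarrow V(x)+\frac{\beta}{\alpha}\big(A_{\max}^{\rm new}(x)-A_{\max}^{\rm old}(x)\big), \tag{3}$$

and his normalizing update is

$$A(x,u)\leftarrow A(x,u)-\omega A_{\max}(x). \tag{4}$$

In Sections 3 to 6, $A$ is stored without error and all actions are updated equally often. Only $V=V_\theta$ is approximated. Its weights $\theta$ are trained by gradient steps toward the targets in (3), at states drawn from a fixed density $\mu$. Expectation under $\mu$ is written $E$, and $\|\cdot\|$ is the norm of $L^2(\mu)$.

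An *equilibrium* is a rest point of the averaged updates. At such a point, (2) and (4) cancel, so $\alpha\delta_u=\alpha(A-A_{\max})+\omega A_{\max}$. The implied policy therefore maximizes $\delta_u$. Maximizing over $u$ gives $\alpha H[V]=\omega A_{\max}$. Hence (2) raises every advantage by $\alpha H[V]$, and (3) requests the change $\beta H[V]$. The weights are at rest only if

$$E\big[H[V_\theta]\,\nabla_\theta V_\theta\big]=0. \tag{5}$$

This is also the equilibrium condition for continuous-time temporal difference learning with greedy actions. It says that $H[V_\theta]$ is orthogonal to the *tangent space*, the span of the functions $\partial V_\theta/\partial\theta_i$.

Four families on $\mathbb R^n$ are considered. Each may have any finite size, and each includes a trained bias $a_0$.

- **(P)** Polynomials of a given total degree.
- **(F)** Fourier series $a_0+\sum_i a_i\cos(w_i\cdot x+b_i)$, with fixed frequencies and phases.
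- **(R)** Radial basis networks $a_0+\sum_i a_i\prod_j\sigma_{ij}^{-1}\exp\big(-(x_j-c_{ij})^2/2\sigma_{ij}^2\big)$, with all amplitudes, centers and widths trained.
- **(S)** Sigmoidal networks $a_0+\sum_i a_i\operatorname{erf}(w_i\cdot x+b_i)$, with all weights trained.

Write $\partial_j=\partial/\partial x_j$.

**Lemma 1.** *In all four families, the tangent space contains $1$ and $\partial_1^2V_\theta$. If $n=1$, then in (P), (R) and (S) it also contains $xV_\theta'$.*

**Proof:**

The bias gives the constant. The claims for (P) and (F) are immediate.

A radial basis term $G$ with amplitude $a$ satisfies $\partial_1^2G=\sigma_1^{-1}\partial G/\partial\sigma_1$. When $n=1$, homogeneity gives $xG'=-(a\partial_a+c\,\partial_c+\sigma\partial_\sigma)G$.

For $G=a\operatorname{erf}(w\cdot x+b)$, the identity $\operatorname{erf}''(z)=-2z\operatorname{erf}'(z)$ gives $\partial_1^2G=-2w_1^2(w\cdot\nabla_w+b\,\partial_b)G$. When $n=1$, $xG'=w\,\partial_wG$. Summing over the terms completes the proof. □

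The property used for (R) is familiar from Gaussian wave packet methods (Heller, 1975).

## 4. REGULATOR PROBLEMS WITH A KINK

Let $e_1$ be the first coordinate vector, and consider

$$\dot x=f(x)+u\,e_1,\qquad r=q(x)-u^2,\qquad u\in\mathbb R. \tag{6}$$

The functions $f$ and $q$ are bounded, with bounded continuous first and second derivatives. With $p=\partial_1V$, the greedy action is $\pi=p/2$, and

$$H[V]=q+f\cdot\nabla V-\rho V+p^2/4. \tag{7}$$

The system is called *regular* if $V^*$ is Lipschitz and, for some $C_0\ge 0$, $V^*+C_0x_1^2/2$ is convex in $x_1$. This holds whenever $\rho>2\operatorname{Lip}(f)$. In that case the return of each fixed control has first and second derivatives in $x$ bounded independently of the control, and $V^*$ is the supremum of these returns.

In a regular system, $p^*=\partial_1V^*$ has only upward jumps along each line parallel to $e_1$. Let $J(x)$ be the size of the jump at $x$. The *kink strength* is the finite number

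$$D=\frac1{24}\int\sum_{x_1}\mu(x)\,J(x)^3\;dx_2\cdots dx_n. \tag{8}$$

There is no integral when $n=1$.

**Example.** Take $\dot x=u$, $q=\cos x$ and $\rho<1$. From $x=\pi$, the constant control with $u^2=\rho-\rho^2$ earns $\big((1-\rho)^2-1\big)/\rho$. By (7), both one-sided slopes at $\pi$ satisfy $p^2=4(1+\rho V^*(\pi))\ge4(1-\rho)^2$. By symmetry they have opposite signs. Thus $J(\pi)\ge4(1-\rho)$, and $D>0$ whenever $\mu(\pi)>0$.

The next lemma shows that smoothing a kink leaves a residual whose correlation with the curvature does not vanish. The calculation is of the kind used for anomalous dissipation in fluids (Duchon and Robert, 2000).

Fix a smooth even probability density $k$ supported in $[-1,1]$. A subscript $\eta$ denotes convolution, in $x_1$ only, with $\eta^{-1}k(\cdot/\eta)$.

**Lemma 2.** *Let the system be regular, and let $\mu$ be a bounded $C^1$ density with $\partial_1\mu$ integrable. Then $H[V^*_\eta]\to0$ boundedly and almost everywhere, and*

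$$\limsup_{\eta\to0}E\big[\partial_1^2V_\eta^*\;H[V_\eta^*]\big]\le-D. \tag{9}$$

**Proof:**

Convolve the equation $H[V^*]=0$. Since $q$ and $f$ are Lipschitz and $\nabla V^*$ is bounded,

$$H[V_\eta^*]=O(\eta)-v_\eta/4,\qquad v_\eta=(p^{*2})_\eta-(p^*_\eta)^2\ge0.$$

The variance $v_\eta$ is bounded and tends to zero almost everywhere. This proves the first claim.

Regularity gives $\partial_1p_\eta^*\ge-C_0$. Consequently $E|\partial_1p^*_\eta|\le2C_0-\int p_\eta^*\,\partial_1\mu$, which is bounded. The expectation in (9) is therefore

$$-\tfrac14E\big[(\partial_1p_\eta^*+C_0)\,v_\eta\big]+o(1),$$

and the integrand here is nonnegative.

Fix a line and a jump of size $J$ at $x_1=t$. Put $x_1=t+\eta y$ and $K(y)=\int_{-1}^yk$. For $|y|\le1$, with bounded convergence,

$$\eta\,\partial_1p_\eta^*\to Jk(y),\qquad v_\eta\to J^2K(y)(1-K(y)).$$

The contribution of this interval to the weighted integral along the line tends to $\mu J^3\int kK(1-K)=\mu J^3/6$. Any finite set of jumps has disjoint intervals for small $\eta$. Summing over jumps and applying Fatou's lemma over lines gives (9). □

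## 5. ABSENCE OF GOOD EQUILIBRIA

**Theorem 1.** *For each $L>0$ there is a $c>0$ such that no equilibrium satisfies $\|V_\theta-V^*\|\le c$, if:*

*(1) The system (6) is regular and $D>0$.*

*(2) The density $\mu$ is $C^1$ and supported in a closed ball $B$.*

*(3) The approximator belongs to family (P), (F), (R) or (S).*

*(4) The equilibrium satisfies $|\nabla V_\theta|\le L$ on $B$.*

*The constant $c$ depends only on the system, $\mu$, $B$ and $L$. It does not depend on the family or its size.*

**Proof:**

It will be shown that there are $\lambda,c>0$ such that

$$E\big[(\partial_1^2V-\lambda)H[V]\big]\le-D/2 \tag{10}$$

for every $V\in C^2$ with $|\nabla V|\le L$ on $B$ and $\|V-V^*\|\le c$. By Lemma 1 and (5), the left side is zero at an equilibrium, so this proves the theorem.

Integration by parts removes every second derivative from $E[\partial_1^2V\,H[V]]$. For the drift term, use $\partial_1\partial_jV=\partial_jp$. The result is $E[\partial_1^2V\,H[V]]=\Psi(V)$, where

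$$\Psi(V)=\int\Big[-\tfrac1{12}p^3\partial_1\mu-p\,\partial_1(\mu q)+\rho pV\partial_1\mu+\rho\mu p^2-p\,\partial_1(\mu f)\cdot\nabla V+\tfrac12p^2\operatorname{div}(\mu f)\Big]dx. \tag{11}$$

This expression is defined for every Lipschitz $V$. The integration by parts is also valid for $V_\eta^*$, because $p_\eta^*$ is Lipschitz in all variables. Dominated convergence and Lemma 2 give $\Psi(V^*)\le-D$.

Suppose that $V_m\to V^*$ in $L^2(\mu)$, with slopes bounded by $L$ on $B$. Then the $V_m$ are bounded on $B$. On the open set $\{\mu>0\}$ they converge pointwise, and their gradients converge weak-star in $L^\infty$. The integrand of (11) vanishes outside this set. It is polynomial in $p$ and $V$, and affine in the remaining derivatives. Hence $\Psi(V_m)\to\Psi(V^*)$ if, in addition, $\|p_m-p^*\|\to0$.

It follows that there are $\varepsilon,c_1\in(0,1]$ such that $\Psi(V)\le-3D/4$ whenever $\|V-V^*\|\le c_1$ and $\|p-p^*\|^2\le\varepsilon$. Also, $\Psi(V)\le C_1$ for some $C_1\geq 0$ whenever $\|V-V^*\|\le1$.

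Subtracting $H[V^*]=0$ from (7) gives

$$E\,H[V]=\tfrac14\|p-p^*\|^2+R(V),$$

$$R(V)=E\big[(f+\tfrac12p^*e_1)\cdot\nabla(V-V^*)-\rho(V-V^*)\big].$$

By the weak-star convergence above, $R(V)\to0$ as $\|V-V^*\|\to0$ under the slope bound. Put $\lambda=4(C_1+D)/\varepsilon$, and choose $c\le c_1$ so that $\lambda|R(V)|\le D/4$ whenever $\|V-V^*\|\le c$.

If $\|p-p^*\|^2\le\varepsilon$, the left side of (10) is at most $-3D/4+D/4$. Otherwise it is at most $C_1-(C_1+D)+D/4$. Both bounds give (10). □

For two of the families, (10) also prevents the weights from wandering indefinitely near a good solution. Let $s$ denote learning time, and consider

$$d\theta/ds=E\big[H[V_\theta]\nabla_\theta V_\theta\big]. \tag{12}$$

This is the averaged learning rule when the advantages track their targets instantly.

**Corollary.** *Under conditions (1) and (2), no solution of (12) in family (F) or (R) can satisfy all of the following for all large $s$: $\|V_\theta-V^*\|\le c$; $|\nabla V_\theta|\le L$ on $B$; and $\theta$ remains in a compact set of weights with positive widths.*

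**Proof:**

For (F), let $\Phi=-\frac12\sum_iw_{i1}^2a_i^2-\lambda a_0$. For (R), let $\Phi=\sum_i\ln\sigma_{i1}-\lambda a_0$. In both cases $\nabla_\theta\Phi\cdot\nabla_\theta V=\partial_1^2V-\lambda$. Thus (10) gives $d\Phi/ds\le-D/2$. This is impossible for all large $s$, since $\Phi$ is bounded on a compact set. □

For the scalar plant, a different test function removes the slope bound and makes the error explicit.

**Theorem 2.** *Every equilibrium satisfies $\|V_\theta-V^*\|\ge c$ and $\|\pi-\pi^*\|\ge c$, for a constant $c>0$ independent of the approximator and its size, if:*

*(1) The system is (6) with $n=1$ and $f=0$, and $D>0$.*

*(2) Either $\mu$ is standard Gaussian and the family is (P), (R) or (S); or the state space is the circle of length $2\pi$, $\mu$ is uniform and the family is (F) with integer frequencies.*

**Proof:**

The system is regular because $f=0$. Lemma 2 holds on the circle with the same proof.

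Put $\ell=\mu'/\mu$, which is $-x$ or $0$, so that $E[g']=-E[\ell g]$. By Lemma 1, the tangent space contains

$$\chi=V''+\tfrac13\ell V'-4\rho.$$

With $z=q'+\frac23\ell q$, integration by parts gives

$$E\big[(V''+\tfrac13\ell V')\,p^2\big]=0,$$

$$E\big[(V''+\tfrac13\ell V')\,q\big]=E\big[(z'+\ell z)V\big],$$

$$E\big[(V''+\tfrac13\ell V')\,V\big]=-E[p^2]+\tfrac13E\big[(\ell'+\ell^2)V^2\big].$$

The terms in $E[p^2]$ cancel in $E[\chi H[V]]$. What remains contains no derivative of $V$:

$$E\big[\chi H[V]\big]=\Psi_1(V):=E\Big[(z'+\ell z+4\rho^2)V-\tfrac\rho3(\ell'+\ell^2)V^2-4\rho q\Big]. \tag{13}$$

At an equilibrium, $\Psi_1(V)=0$. Applying (13) to $V_\eta^*$ and using Lemma 2 gives $\Psi_1(V^*)\le-D$.

Let $e=V-V^*$ and $g=z'+\ell z+4\rho^2-\frac{2\rho}3(\ell'+\ell^2)V^*$. Since $\ell'+\ell^2\ge-1$,

$$D\le E[ge]-\tfrac\rho3E\big[(\ell'+\ell^2)e^2\big]\le\|g\|\,\|e\|+\tfrac\rho3\|e\|^2. \tag{14}$$

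This bounds $\|e\|$ from below.

Both densities satisfy the Poincaré inequality $\operatorname{Var}(e)\le\|e'\|^2$. Also, $E\,H[V]=0$ gives

$$4\rho\,|Ee|=\big|E[p^2-p^{*2}]\big|\le\|e'\|\big(2\|p^*\|+\|e'\|\big).$$

Thus $\|e'\|=2\|\pi-\pi^*\|$ is bounded from below as well. □

On the circle the quadratic term in (14) is absent. For the example of Section 4, $g=4\rho^2-\cos x$, and so

$$\|V_\theta-V^*\|\ge\frac{4(1-\rho)^3}{3\pi\sqrt{16\rho^4+1/2}}.$$

At Baird's discount $\gamma=0.9$, this exceeds $0.42$ for every number of Fourier terms.

Rectifier networks have kinks of their own. They fail even when $V^*$ is smooth.

**Theorem 3.** *Let $\kappa$ be the positive root of $\kappa^2+\rho\kappa=1$. Every equilibrium satisfies*

$$\|\pi-\pi^*\|\ge\min(1,\kappa/\rho)\,\|\pi^*\|$$

*if:*

*(1) The problem is Baird's benchmark: $\dot x=u$ and $r=-x^2-u^2$, with $u\in\mathbb R$ and $\mu$ uniform on $[-1,1]$.*

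*(2) The approximator is $a_0+a'x+\sum_ia_i\max(w_ix+b_i,0)$, of any width, with all weights trained.*

**Proof:**

Here $V^*=-\kappa x^2$ and $\pi^*=-\kappa x$. Let $I$ be a maximal subinterval of $[-1,1]$ on which $V$ is affine. Let $m$ be its midpoint and $p$ the slope.

Each interior endpoint of $I$ is the breakpoint of a unit with $a_i\ne0$. The derivatives with respect to that unit's $b_i$ and $w_i$ are multiples of $1$ and $x$ restricted to one side of the breakpoint. The tangent space also contains $1$ and $x$. It therefore contains $(x-m)\mathbf 1_I$, and (5) gives

$$\int_I(x-m)\big(-x^2-\rho V+p^2/4\big)\,dx=0.$$

Hence $p=-2m/\rho$. Since $1/\rho-\kappa=\kappa^2/\rho$, on $I$

$$\pi-\pi^*=\kappa(x-m)-(\kappa^2/\rho)\,m.$$

The two terms are orthogonal on $I$, as are $x-m$ and $m$. Thus

$$\int_I(\pi-\pi^*)^2\ge\min(1,\kappa/\rho)^2\int_I\kappa^2x^2.$$

Summing over the intervals gives the result. □

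For $\rho\le1/\sqrt2$, which includes $\gamma=0.9$, every equilibrium policy is at least as far from $\pi^*$ as the policy $u=0$.

## 6. LEARNING WITH SMALL TIME STEPS

The obstruction is caused by the continuous-time limit. To show this, return to the circle case of Theorem 2, with all frequencies up to $N\ge1$. Replace $\dot V$ by the forward difference $(V(x+u\Delta t)-V(x))/\Delta t$. Then $H$ becomes

$$H_{\Delta t}[V]=q-\rho V+\frac{TV-V}{\Delta t},\qquad TV(x)=\max_y\Big[V(y)-\frac{(y-x)^2}{\Delta t}\Big].$$

At an equilibrium, $H_{\Delta t}[V]$ has no Fourier component of order at most $N$.

One classical fact is needed. By the Lax–Oleinik formula, $\tilde p=(TV)'$ is the entropy solution at time $\Delta t$ of $p_t-(p^2/4)_x=0$, with initial data $p=V'$. In particular, $\|\tilde p\|\le\|p\|$ (Dafermos, 2016).

**Theorem 4.** *In this setting, equilibria exist for every $N$ and $0<\Delta t\le1$. There are constants $C,c,c_0>0$, depending only on $q$ and $\rho$, such that every equilibrium satisfies:*

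*(1) $\|V-V^*\|_\infty\le C\big(\Delta t+(N\Delta t)^{-1/2}\big)$.*

*(2) $\|V-V^*\|\ge c$, if $D>0$ and $N^2\Delta t\le c_0$.*

**Proof:**

For every $V$,

$$-E\big[V''H_{\Delta t}[V]\big]=E[pq']-\rho\|p\|^2+\frac{E[p(\tilde p-p)]}{\Delta t}\le\|q'\|\,\|p\|-\rho\|p\|^2-\frac{\|\tilde p-p\|^2}{2\Delta t}. \tag{15}$$

The right side is negative for large $\|p\|$. By Brouwer's theorem, the nonconstant Fourier components of $H_{\Delta t}[V]$ through order $N$ vanish for some $V$ of mean zero. Adding a suitable constant to $V$ removes the constant component. Thus an equilibrium exists.

At any equilibrium, the left side of (15) is zero. Hence $\|p\|\le\|q'\|/\rho$ and $\|\tilde p-p\|^2\le C\Delta t$. The derivative of $H_{\Delta t}[V]$ therefore has norm at most $C/\sqrt{\Delta t}$. Only frequencies above $N$ occur in $H_{\Delta t}[V]$, so the Cauchy–Schwarz inequality gives

$$\|H_{\Delta t}[V]\|_\infty\le C(N\Delta t)^{-1/2}.$$

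Next apply the dynamic programming principle to $V^*$ on $[0,\Delta t]$. Since $V^*$ is Lipschitz, only controls with $\int u^2\le C\Delta t$ matter. For these controls, freezing $q$ and linearizing the discount causes an error $O(\Delta t^2)$. A constant control minimizes $\int u^2$ for a given endpoint. Hence $\|H_{\Delta t}[V^*]\|_\infty\le C\Delta t$.

The operator $T$ is monotone and commutes with adding constants. Evaluating at a maximum and a minimum of $V-V^*$ gives

$$\rho\|V-V^*\|_\infty\le\|H_{\Delta t}[V]-H_{\Delta t}[V^*]\|_\infty,$$

which proves (1).

For (2), assume $\|V-V^*\|\le1$, since otherwise there is nothing to prove. Then $\|V\|_\infty\le C$. Let $P=\|p\|_\infty\le C\sqrt N$. Bernstein's inequality gives $|V''|\le NP$, and $NP\Delta t\le1$ if $c_0$ is small. Taking $u=p/2$ in Taylor's formula gives $(TV-V)/\Delta t\ge p^2/8$.

Let $F_N$ be the Fejér kernel of degree $N$, which is nonnegative with mass one. Convolving the equilibrium condition gives

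$$F_N*p^2\le8F_N*(\rho V-q)\le C.$$

Within $1/(2N)$ of a maximum of $|p|$ we have $|p|\ge P/2$. The kernel has mass bounded below on an interval of that radius. Hence $P\le C$.

The maximizing actions in $H$ and $H_{\Delta t}$ both have $|u|\le P/2$. Therefore $|H[V]-H_{\Delta t}[V]|\le NP^3\Delta t/8$, and

$$|\Psi_1(V)|=\big|E\big[(V''-4\rho)(H[V]-H_{\Delta t}[V])\big]\big|\le CN^2\Delta t.$$

For small $c_0$ this is at most $D/2$. As in (14), $\|g\|\,\|V-V^*\|\ge D/2$. □

When $D>0$, the two limits therefore do not commute. Increasing $N$ first and then decreasing $\Delta t$ recovers $V^*$. The opposite order does not.

## 7. CONVERGENCE WITH INTERPOLATION

A learning system can work at $\Delta t=0$ if it measures one-sided derivatives at the corners of its approximator. The following result concerns the sampled updates (2)–(4), including normalization and noise.

The state space is the unit torus in $\mathbb R^n$, with all functions extended periodically. Values and advantages are stored at the nodes of a grid with spacing $h$. Values between nodes are obtained by multilinear interpolation. Let $S$ be the number of node-action pairs.

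Besides $V$, the learner keeps the running average

$$W_{t+1}=W_t+(\alpha/S)(V_t-W_t),\qquad W_0=0.$$

For a constant $\Lambda\ge1$ specified below, put

$$\nu=\min\big(1,\rho/(2\Lambda)\big),\qquad\varphi(z)=(4\Lambda/\rho)\big(|z|^2+h\big)^{\nu/2}.$$

The *aiming policy* at state $x$ finds a node $y$ maximizing $W(y)-\varphi(y-x)$. It applies an action maximizing $A(y,\cdot)$ for a fixed time of at most $h$, and repeats. It requires no model. This form of feedback is adapted from Clarke, Ledyaev, Sontag and Subbotin (1997).

**Theorem 5.** *After $t$ steps, let $\mathcal E_t$ be the larger of the maximum error $|W_t-V^*|$ over nodes and the maximum loss of the aiming policy over starting states. Its expected value is at most*

$$C\Big(h^{\nu/2}+\frac{\sqrt{S\alpha}}h+\sqrt S\,e^{-\alpha t/(2S)}\Big), \tag{16}$$

*where $C$ depends only on $n$, $\rho$ and $\Lambda$, if:*

*(1) There are finitely many actions, $\sum_j|f_j|\le1$, $|r|\le1$, and $f$ and $r$ are $\Lambda$-Lipschitz in $x$.*

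*(2) $\dot V$ is the forward difference along the trajectory over a time $0<\Delta t\le h$, or the forward derivative if $\Delta t=0$. It is observed with noise of conditional mean zero and magnitude at most one.*

*(3) Initially $V=A=0$. Each step applies (2) and (3) at one uniformly random pair, then (4) at an independent uniformly random pair.*

*(4) $\beta=h/(1+\rho)$, $0<\alpha\le\min(\beta,1/4)$ and $0\le\omega\le\alpha$.*

Thus any accuracy can be reached after a number of updates that is independent of $\Delta t$. The proof uses the Markov chain approximation of Kushner and Dupuis (2001) and the comparison method of Crandall and Lions (1984). It also uses the averaging of errors by accumulated advantages, as in Azar, Gómez and Kappen (2012).

**Proof:**

Multilinear interpolation has nonnegative weights and reproduces linear functions. At a node $y$, including when $\Delta t=0$, it follows that

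$$\dot V=\sum_{y'}c_{y'}\big(V(y')-V(y)\big),\quad c_{y'}\ge0,\quad\sum c_{y'}\le\frac1h,\quad\sum c_{y'}(y'-y)=f(y,u)+O(h). \tag{17}$$

Only nodes with $|y'-y|\le\sqrt n\,h$ occur.

*The tables stay bounded.* Let $\hat\delta$ be the noisy value of $\delta_u[V]$. Update (2) changes $A_{\max}$ by an amount between $0$ and $\alpha\hat\delta$. Hence (3) moves $V(y)$ to a point between its old value and $V(y)+\beta\hat\delta$. Since $\beta(1/h+\rho)\le1$, (17) and induction give $|V|\le2/\rho$. Thus $|W|\le2/\rho$, and $|\delta_u[V]|,|\delta_u[W]|\le C/h$.

Normalization moves $A_{\max}$ toward zero without crossing zero. Learning changes it by $\alpha/\beta$ times the change in $V$. Summing these changes over an interval during which $A_{\max}$ keeps one sign gives

$$|A_{\max}|\le\frac{4\alpha}{\rho\beta}\le\frac{C\alpha}h. \tag{18}$$

*The advantages track the average $W$.* Fix a pair, and let $Z=A-\delta_u[W]$ at that pair. Let $I$ and $I'$ indicate that it is chosen for learning and for normalizing. Put $a=\alpha/S$, and let $\xi$ be the noise. Because $\delta_u$ is affine, one step changes $Z$ by

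$$-\alpha IZ+(\alpha I-a)\big(\delta_u[V]-\delta_u[W]\big)+\alpha I(\xi+A_{\max})-\omega I'A'_{\max}.$$

Here $A'_{\max}$ is evaluated after the learning update. The conditional mean of this change is $-aZ+O(a\alpha/h)$. Its conditional second moment is at most $2a\alpha Z^2+Ca\alpha/h^2$. Since $\alpha\le1/4$,

$$\langle Z_{t+1}^2\rangle\le(1-a)\langle Z_t^2\rangle+Ca\alpha/h^2,$$

where brackets denote expectation over the learning process. As $|Z_0|\le1$, this gives $\langle Z_t^2\rangle\le e^{-at}+C\alpha/h^2$.

Let $e=\max|Z_t|+\max|A_{\max}|$, with maxima over the tables. Summing second moments over pairs and using (18) bounds $\langle e\rangle$ by the last two terms of (16). At every node,

$$\delta_u[W]\le e\ \text{ for all }u,\qquad\delta_u[W]\ge-e\ \text{ for any }u\text{ maximizing }A. \tag{19}$$

*These inequalities imply near-optimality.* The choice of $\varphi$ ensures that

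$$|r(x,u)-r(y,u)|+\big|\nabla\varphi(y-x)\cdot(f(x,u)-f(y,u))\big|\le\rho\,\varphi(y-x). \tag{20}$$

Indeed, with $z=y-x$, the first term is at most $2\Lambda|z|^\nu\le\rho\varphi/2$, and the second is at most $\nu\Lambda\varphi\le\rho\varphi/2$.

Also, $|\nabla\varphi|\le Ch^{(\nu-1)/2}$ and $|\nabla^2\varphi|\le Ch^{\nu/2-1}$. By (17),

$$\sum c_{y'}\big(\varphi(y'-x)-\varphi(y-x)\big)=\nabla\varphi(y-x)\cdot f(y,u)+O(h^{\nu/2}). \tag{21}$$

Define

$$W^-(x)=\max_y\big[W(y)-\varphi(y-x)\big],\qquad W^+(x)=\min_y\big[W(y)+\varphi(y-x)\big].$$

Let $y$ attain $W^-(x)$, and let $u$ maximize $A(y,\cdot)$. Then $W(y')-W(y)\le\varphi(y'-x)-\varphi(y-x)$. Equations (19)–(21) give

$$r(x,u)+\nabla\varphi(y-x)\cdot f(x,u)-\rho W^-(x)\ge-e-Ch^{\nu/2}.$$

Along the trajectory under $u$, the function $w(\tau)=W(y)-\varphi(y-x_\tau)$ starts at $W^-(x)$ and is at most $W^-(x_\tau)$. The derivative bounds on $\varphi$ show that $r+\dot w-\rho w\ge-e-Ch^{\nu/2}$ for $0\le\tau\le h$, after increasing $C$. Multiply by $e^{-\rho\tau}$, integrate, and repeat over successive control intervals. The return of the aiming policy is at least $W^-(x)-(e+Ch^{\nu/2})/\rho$.

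Now let $y$ attain $W^+(x)$. The same calculation, with signs reversed, gives for every action

$$r(x,u)-\nabla\varphi(y-x)\cdot f(x,u)-\rho W^+(x)\le e+Ch^{\nu/2}.$$

Integrating as before, along an arbitrary control, gives $V^*(x)\le W^+(x)+(e+Ch^{\nu/2})/\rho$.

Finally, if $y$ is a node nearest to $x$, then

$$W^+(x)\le W(y)+Ch^{\nu/2},\qquad W^-(x)\ge W(y)-Ch^{\nu/2}.$$

Thus $\mathcal E_t\le C(e+h^{\nu/2})$. Taking expectations proves (16). □

## 8. IMPLEMENTATION ISSUES

Table 1 collects the results. Each row is subject to the conditions of its theorem.

**Table 1. Comparison of approximators**

| Approximator for $V$ | Time step | Result | Theorem |
|---|---|---|---|
| Polynomial, Fourier, radial basis, error-function | $0$ | No equilibrium near a kinked $V^*$ | 1, 2 |
| Rectifier network | $0$ | No good equilibrium on the quadratic benchmark | 3 |
| $N$ Fourier frequencies | At most $c_0/N^2$ | No equilibrium near a kinked $V^*$ | 4 |
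| $N$ Fourier frequencies | $1/N\ll\Delta t\ll1$ | All equilibria near $V^*$ | 4 |
| Interpolated grid, updated at nodes | $0\le\Delta t\le h$ | Near-optimal averaged values and aiming policy | 5 |

Baird's experiment could not have revealed the obstruction. Its value function was smooth and was represented exactly. Theorem 4 shows that, on a problem with a kink, reducing the time step of a successful learning system can destroy every good equilibrium. The last term of (15) is the reason a positive time step helps: it supplies a dissipation that is absent for a smooth approximator at $\Delta t=0$.

The results have several limitations.

- The negative theorems concern equilibria. They do not exclude good behavior for a finite time, or convergence of $V$ while the weights escape to infinity or widths shrink to zero. The corollary excludes bounded wandering only for two families.
- Deep networks, logistic units, policy-dependent state sampling, approximate advantages and noisy dynamics are not covered.
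- Theorem 4 leaves open the time steps between orders $N^{-2}$ and $N^{-1}$, and it does not assert that its equilibria are stable.
- Theorem 5 requires observations at the grid nodes, and its table grows exponentially with the state dimension.

## 9. CONCLUSION

Storing advantages removes the collapse of $Q$ values at small time steps, but it does not by itself make function approximation sound in continuous time. For the single-input systems and the four smooth families considered here, the equilibrium condition forces an identity that a value function with a kink violates by a fixed amount. Adding weights does not change that amount. Under the conditions of Theorems 4 and 5, a sufficiently large time step restores good equilibria, and updates at the nodes of an interpolated grid give near-optimal learning with no time step. Whether some form of advantage updating has the latter property without a grid remains open.

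## 10. REFERENCES

Azar, M. G., Gómez, V., & Kappen, H. J. (2012). Dynamic policy programming. *Journal of Machine Learning Research*, **13**, 3207–3245.

Baird, L. C. (1993). *Advantage Updating* (Technical Report WL-TR-93-1146). Wright Laboratory.

Baird, L. C. (1995). Residual algorithms: Reinforcement learning with function approximation. *Proceedings of the Twelfth International Conference on Machine Learning*.

Bardi, M., & Capuzzo-Dolcetta, I. (1997). *Optimal Control and Viscosity Solutions of Hamilton–Jacobi–Bellman Equations*. Birkhäuser.

Clarke, F. H., Ledyaev, Y. S., Sontag, E. D., & Subbotin, A. I. (1997). Asymptotic controllability implies feedback stabilization. *IEEE Transactions on Automatic Control*, **42**, 1394–1407.

Crandall, M. G., & Lions, P.-L. (1984). Two approximations of solutions of Hamilton–Jacobi equations. *Mathematics of Computation*, **43**, 1–19.

Dafermos, C. M. (2016). *Hyperbolic Conservation Laws in Continuum Physics* (4th ed.). Springer.

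de Farias, D. P., & Van Roy, B. (2000). On the existence of fixed points for approximate value iteration and temporal-difference learning. *Journal of Optimization Theory and Applications*, **105**, 589–608.

Doya, K. (2000). Reinforcement learning in continuous time and space. *Neural Computation*, **12**, 219–245.

Duchon, J., & Robert, R. (2000). Inertial energy dissipation for weak solutions of incompressible Euler and Navier–Stokes equations. *Nonlinearity*, **13**, 249–255.

Heller, E. J. (1975). Time-dependent approach to semiclassical dynamics. *Journal of Chemical Physics*, **62**, 1544–1555.

Jia, Y., & Zhou, X. Y. (2023). q-learning in continuous time. *Journal of Machine Learning Research*, **24**.

Kolter, J. Z. (2011). The fixed points of off-policy TD. *Advances in Neural Information Processing Systems*, **24**.

Kushner, H. J., & Dupuis, P. (2001). *Numerical Methods for Stochastic Control Problems in Continuous Time* (2nd ed.). Springer.

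Mou, W. (2026). Continuous-time reinforcement learning: Ellipticity enables model-free value function approximation. arXiv:2602.06930.

Munos, R. (2000). A study of reinforcement learning in the continuous case by the means of viscosity solutions. *Machine Learning*, **40**, 265–299.

Munos, R., Baird, L. C., & Moore, A. W. (1999). Gradient descent approaches to neural-net-based solutions of the Hamilton–Jacobi–Bellman equation. *Proceedings of the International Joint Conference on Neural Networks*.

Tadmor, E. (1989). Convergence of spectral methods for nonlinear conservation laws. *SIAM Journal on Numerical Analysis*, **26**, 30–44.

Tallec, C., Blier, L., & Ollivier, Y. (2019). Making deep Q-learning methods robust to time discretization. *Proceedings of the 36th International Conference on Machine Learning*.

Tsitsiklis, J. N., & Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, **42**, 674–690.

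Yao, C., Zhang, Y. P., Yang, L., & Zhu, Y. (2026). A model-free continuous-time RL algorithm from discrete-time off-policy data with end-to-end guarantees. arXiv:2610.28915.
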